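\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\err}{\operatorname{err}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\X}{\mathcal X}
\newcommand{\CC}{\mathbb C}
\newcommand{\RR}{\mathbb R}

\begin{document}

\begin{center}
{\Large\bf Extensions of ADMM with a Unit Correction Step:\\[1mm]
Convergence and a Tight $N^{-1/8}$ Rate}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\hrule\medskip
{\small\noindent{\bf Abstract.}
He, Xu and Yuan extended the alternating direction method of multipliers (ADMM) to separable convex problems with linear inequality constraints, using a correction with step size $\nu\in(0,1)$. The excluded value $\nu=1$ is the one at which their algorithms reduce to the ADMM itself. We determine what happens there. The predictors solve every problem if and only if there are at most two blocks, although even then the corrected iterates may oscillate forever. For two blocks, the worst-case error after $N$ iterations is $\Theta(N^{-1/8})$ for the last predictor, $\Theta(N^{-1/4})$ for the best predictor, and $\Theta(N^{-1/2})$ for the mean of six consecutive predictors. Linear programs attain all three rates. For $\nu<1$, the best constant in the usual $O(N^{-1/2})$ rate has the exact order $(1-\nu)^{-3/8}$ as $\nu\uparrow1$. With equality constraints the threshold moves to three blocks, and the same three rates hold for the ADMM with Gaussian back substitution and unit step size.\par}
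\medskip\hrule

\section{Introduction}

The alternating direction method of multipliers (ADMM) goes back to Glowinski and Marrocco \cite{GM}. It solves a convex problem in two blocks of variables, coupled by linear equations, by minimizing over one block at a time. Its worst-case behavior is well understood. After $N$ iterations the error is $O(1/N)$ for the mean of all iterates and $O(N^{-1/2})$ for the last one, and the latter exponent is sharp; see \cite{HY12,HY15,DY}.

We are concerned with the more general model
\begin{equation}\label{model}
\min\Big\{\theta(x)=\sum_{i=1}^p\theta_i(x_i)\;\Big|\;\sum_{i=1}^pA_ix_i\ge b\ (\text{or}=b),\ \ x_i\in\X_i\Big\},
\end{equation}
where $\theta_i:\RR^{n_i}\to\RR$ is convex, $\X_i\subseteq\RR^{n_i}$ is closed and convex, $A_i\in\RR^{m\times n_i}$ and $b\in\RR^m$. A direct application of the ADMM can fail for three blocks \cite{CHYY}, and even for two blocks and a slack variable \cite{XW}. One remedy is to treat its output as a predictor and to correct it by back substitution \cite{HTY}. In this spirit, He, Xu and Yuan \cite{HXY} designed a primal-dual and a dual-primal algorithm for \eqref{model}. Both contain a correction step size $\nu$, and both converge for every $p$ when $\nu\in(0,1)$. The experiments mentioned in \cite{HXY} use $\nu=0.99$.

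Can one take $\nu=1$? For this value both algorithms become exactly the ADMM on two-block problems with equality constraints (Remark \ref{admm}), and they have no parameter other than the penalty.

The existing theory does not answer this question. It rests on the positive definiteness of a matrix $G$ \cite{HXY,HY22}, which at $\nu=1$ has rank $m$ and order $(p+1)m$. The argument of \cite{HY12} still covers the mean of all predictors, but that of \cite{HY15} gives only $O(((1-\nu)N)^{-1/2})$ for a single one. The corrected iterates can in fact cycle at $\nu=1$. The related splittings of \cite{Ryu,MT} are also analyzed as averaged iterations for step sizes in $(0,1)$, and \cite[Remark 4.4]{MT} shows that averagedness can be lost at the endpoint.

We prove that at $\nu=1$ the predictors nevertheless solve every problem with inequality constraints if $p\le2$, and that they can fail if $p\ge3$. For $p=2$ we find the exact worst-case orders of the error:
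\begin{center}
\begin{tabular}{ccc}
\hline
last predictor & best predictor & mean of six consecutive predictors\\
$\Theta(N^{-1/8})$ & $\Theta(N^{-1/4})$ & $\Theta(N^{-1/2})$\\
\hline
\end{tabular}
\end{center}
The upper bounds are uniform in $\nu\in[\frac12,1]$. They also replace the factor $(1-\nu)^{-1/2}$ above by the sharp factor $(1-\nu)^{-3/8}$. The last predictor is worse than the best one because a problem can hold an oscillation without any residual and expose it at a prescribed iteration. Gaps between last and averaged iterates are well known \cite{DY,GPDO}, and a gap between last and best iterates is known for optimistic multiplicative weights in games \cite{Cai}. We do not know of an earlier ADMM-type method with the rates above.

Several tools are borrowed. Our contraction identity is the inequality of \cite{HXY} with the discarded terms retained. We combine it with a quantitative form of the paramonotonicity of subdifferentials \cite{Iusem}, and with filters in the manner of \cite{ZF,LRP}. One component of our examples is the familiar pair of lines at a small angle \cite{BBNPW,DY}.

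Section \ref{s2} recalls the algorithms and derives their basic relations. Section \ref{s3} proves the upper bounds, and Section \ref{s4} the lower bounds. Section \ref{s5} treats more blocks and larger step sizes. Equality constraints and Gaussian back substitution are discussed in Section \ref{s6}, and Section \ref{s7} concludes.

\section{The algorithms and their variational inequality characterization}\label{s2}

Let $\Lambda=\RR^m_+$ for inequality constraints and $\Lambda=\RR^m$ for equality constraints, and let $P_\Lambda$ be the projection onto $\Lambda$. We assume that $\theta(x)-\lambda^T(\sum_iA_ix_i-b)$ has a saddle point $(x^*,\lambda^*)$ on $\prod_i\X_i\times\Lambda$, and that the subproblems below attain their minima. The penalty parameter $\beta$ is set to $1$. The general case follows on replacing $(A_i,b,\lambda)$ by $(\sqrt\beta A_i,\sqrt\beta b,\lambda/\sqrt\beta)$.

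\subsection{Algorithms}

The iterate is $\xi^k=(v_1^k,\dots,v_p^k,\lambda^k)\in\RR^{(p+1)m}$, where $v_i^k$ is the vector written $A_ix_i^k$ in \cite{HXY}. The initial point is arbitrary.

\begin{center}\fbox{\begin{minipage}{0.94\textwidth}
{\bf The Dual-Primal (DP) and Primal-Dual (PD) Algorithms of \cite{HXY}.}

\smallskip
A sweep with multiplier $\hat\lambda^k$ computes, for $i=1,\dots,p$,
\[
\tilde x_i^k\in\arg\min_{x_i\in\X_i}\Big\{\theta_i(x_i)-x_i^TA_i^T\hat\lambda^k+\tfrac12\big\|A_ix_i-v_i^k-\textstyle\sum_{j<i}d_j^k\big\|^2\Big\},\quad d_i^k=v_i^k-A_i\tilde x_i^k.
\]
\begin{enumerate}
\item (Prediction Step)

DP: set $\tilde\lambda^k=P_\Lambda(\lambda^k-\sum_iv_i^k+b)$, then sweep with $\hat\lambda^k=\tilde\lambda^k$.

PD: sweep with $\hat\lambda^k=\lambda^k$, then set $\tilde\lambda^k=P_\Lambda(\lambda^k-\sum_iA_i\tilde x_i^k+b)$.
\item (Correction Step) With $d_{p+1}^k=0$, set $v_i^{k+1}=v_i^k-\nu(d_i^k-d_{i+1}^k)$ and
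\[
\text{DP: }\ \lambda^{k+1}=\tilde\lambda^k+\textstyle\sum_id_i^k,\qquad\text{PD: }\ \lambda^{k+1}=\tilde\lambda^k+\nu d_1^k .
\]
\end{enumerate}
\end{minipage}}\end{center}

\begin{remark}\label{admm}
For equality constraints, the substitution $\lambda\mapsto\lambda+\sum_iv_i-b$ turns PD into DP. The sweep of DP is then the Gauss--Seidel sweep of the augmented Lagrangian, $\lambda^{k+1}=\lambda^k-(\sum_iA_i\tilde x_i^k-b)$, and $v_1$ plays no role. If $p=2$ and $\nu=1$, then $v_2^{k+1}=A_2\tilde x_2^k$ and we obtain the ADMM.
\end{remark}

\begin{remark}\label{pad}
Appending a block with $\X_{p+1}=\{0\}$ and $v_{p+1}^0=0$ does not change the other iterates. Hence convergence results pass to fewer blocks, and counterexamples pass to more blocks.
\end{remark}

To treat both algorithms at once, put $\sigma=0$ for DP and $\sigma=1$ for PD, and let $\tau=1-\nu$. The norm used in \cite{HXY} is
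\[
\|\xi\|_H^2=\frac1\nu\sum_i\Big\|\sum_{j\ge i}v_j\Big\|^2+\Big\|\lambda+\sigma\sum_jv_j\Big\|^2 .
\]
Let $\xi^*=(A_1x_1^*,\dots,A_px_p^*,\lambda^*)$ and $R=\|\xi^0-\xi^*\|_H>0$. We measure a point $x\in\prod_i\X_i$ by its constraint violation and its objective error:
\[
\err(x)=\frac{\|P_\Lambda(b-\sum_iA_ix_i)\|}{R}+\frac{|\theta(x)-\theta(x^*)|}{R\,(R+\|\lambda^*\|)} .
\]

\subsection{VI characterization}

The last projection before the $k$-th sweep has the output $\tilde\lambda^{k-\sigma}$. Let the slack $s^k$ be its output minus its input. Then $\lambda^Ts^k\ge0$ for all $\lambda\in\Lambda$, with equality for $\lambda=\tilde\lambda^{k-\sigma}$. Let $s^*=\sum_iA_ix_i^*-b$. We regard the projection as block $0$ and center all quantities at the saddle point:
\begin{align*}
y_0^k&=\tilde\lambda^{k-\sigma}-\lambda^*,& u_0^k&=s^*-s^k,& \varphi_0^k&=\ip{\lambda^*}{s^k},\\
y_i^k&=\hat\lambda^k+\textstyle\sum_{j\le i}d_j^k-\lambda^*,& u_i^k&=A_i(\tilde x_i^k-x_i^*),& \varphi_i^k&=\theta_i(\tilde x_i^k)-\theta_i(x_i^*)-\ip{\lambda^*}{u_i^k}.
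\end{align*}
We also allow the index $k=*$, for which all these quantities are zero, and we set
\[
\mu^{jl}=\sum_{i=0}^p\ip{y_i^j-y_i^l}{u_i^j-u_i^l}.
\]

\begin{lemma}\label{VI}
For $0\le i\le p$ and all indices $j,j',l,l'$, we have
\begin{gather}
B_i^{jl}:=\varphi_i^j-\varphi_i^l-\ip{y_i^l}{u_i^j-u_i^l}\ge0,\label{vi}\\
|\ip{y_i^l-y_i^{l'}}{u_i^j-u_i^{j'}}|\le\mu^{jl}+\mu^{jl'}+\mu^{j'l}+\mu^{j'l'}.\label{four}
\end{gather}
\end{lemma}
\begin{proof}
For $i\ge1$, the optimality condition of the subproblem says that $\tilde x_i^l$ minimizes $\theta_i(x_i)-\ip{\lambda^*+y_i^l}{A_ix_i}$ over $\X_i$. The same holds for $x_i^*$ when $l=*$. This gives \eqref{vi} for $i\ge1$, while $B_0^{jl}=\ip{\lambda^*+y_0^l}{s^j}\ge0$. Next, $\mu^{jl}=\sum_i(B_i^{jl}+B_i^{lj})$, so $0\le B_i^{jl}\le\mu^{jl}$. The inner product in \eqref{four} equals $B_i^{jl'}+B_i^{j'l}-B_i^{jl}-B_i^{j'l'}$, and \eqref{four} follows.
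\end{proof}

Let $S$ be the shift, $(Sa)^k=a^{k+1}$, and let $\Delta=S-1$ and $q=1+\sigma\nu S^{-1}$. Define
\[
\bar v_i=v_i-A_ix_i^*,\qquad g=S^{-1}y_p-y_0,\qquad r=\sum_{i=0}^pu_i=\sum_{i=1}^pA_i\tilde x_i-s-b .
\]
For DP we have $y_p^{k-1}=\lambda^k-\lambda^*$, and we use this to define $y_p^{-1}$. For $k\ge\sigma$, the definitions give
\begin{align}
y_1&=y_0+qd_1,& y_i&=y_{i-1}+d_i\quad(i\ge2),\label{chain}\\
u_0&=g-S^{-\sigma}\textstyle\sum_i\bar v_i,& u_i&=\bar v_i-d_i\quad(i\ge1).\label{uu}
\end{align}
The correction step implies $\Delta\sum_i\bar v_i=-\nu d_1$. Differencing \eqref{uu}, and summing it over $i$, we obtain respectively
\begin{gather}
\Delta u_0=\Delta g+\nu S^{-\sigma}d_1,\qquad\Delta u_i=\nu d_{i+1}-(S-\tau)d_i\quad(i\ge1),\label{du}\\
r=g-qd_1-d_2-\dots-d_p=-S^{-1}\Delta y_p=-\Delta y_0-\Delta g.\label{res}
\end{gather}

\subsection{Contraction}

\begin{lemma}\label{contr}
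For every $k\ge0$,
\begin{equation}\label{energy}
\|\xi^k-\xi^*\|_H^2-\|\xi^{k+1}-\xi^*\|_H^2=\|g^{k+\sigma}\|^2+2\ip{y_0^{k+\sigma}}{u_0^{k+\sigma}}+\sum_{i=1}^p\big(\tau\|d_i^k\|^2+2\ip{y_i^k}{u_i^k}\big).
\end{equation}
The same identity holds for the difference of two runs on the same problem. In particular, the $H$-distance between two runs is nonincreasing if $0<\nu\le1$.
\end{lemma}
\begin{proof}
Omit the index $k$, and let $w_i=\sum_{j\ge i}\bar v_j$ and $\hat y=\hat\lambda-\lambda^*$. The correction replaces $w_i$ by $w_i-\nu d_i$. We have
\[
\sum_{i\ge1}\ip{w_i}{d_i}=\sum_{i\ge1}\ip{u_i+d_i}{y_i-\hat y},\qquad 2\sum_{i\ge1}\ip{d_i}{y_i}=\|y_p\|^2-\|\hat y\|^2+\sum_{i\ge1}\|d_i\|^2 .
\]
Hence the first part of the squared norm decreases by
\[
\sum_{i\ge1}\big(\tau\|d_i\|^2+2\ip{y_i}{u_i}\big)+\|y_p\|^2+\|w_1\|^2-\|\hat y+w_1\|^2 .
\]
For DP we have $\hat y=y_0^k$, and the second part decreases by $\|y_p^{k-1}\|^2-\|y_p^k\|^2$. For PD it decreases by $\|\hat y+w_1\|^2-\|y_0^{k+1}+w_1\|^2$. In both cases the terms outside the sum add up to
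\[
\|y_0^{k+\sigma}+g^{k+\sigma}\|^2+\|w_1\|^2-\|y_0^{k+\sigma}+w_1\|^2 .
\]
Since $g^{k+\sigma}-w_1=u_0^{k+\sigma}$, this proves \eqref{energy}. Only homogeneous linear relations were used, so the identity holds for differences of runs. Its inner products are nonnegative by the argument of Lemma \ref{VI}.
\end{proof}

\section{Convergence analysis for the two-block model}\label{s3}

In this section $p=2$ and $\nu\in[\frac12,1]$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line. The constants in $\lesssim$, $O$ and $\Theta$ are also absolute.

\subsection{Some useful estimates}

Let
\[
\alpha_k=\|\xi^{k+1}-\xi^k\|_H,\qquad\varepsilon_k=\|\xi^{k+6}-\xi^k\|_H,\qquad d^k=(d_1^k,d_2^k),\qquad\zeta^k=(d^k,g^{k+\sigma}).
\]
A shifted run is again a run. Thus $\alpha_k$ and $\varepsilon_k$ are nonincreasing, and $\varepsilon_k\le6\alpha_k\le12R$. Since $\lambda^k-\tilde\lambda^k=g^{k+\sigma}-\sigma(d_1^k+d_2^k)$, the correction step expresses $\Delta\xi^k$ as an invertible linear function of $\zeta^k$, with absolute bounds in both directions. Consequently all centered vectors are $O(R)$, and
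\begin{equation}\label{equiv}
\|\zeta^k\|=\Theta(\alpha_k),\qquad\|\zeta^k+\dots+\zeta^{k+5}\|=\Theta(\varepsilon_k).
\end{equation}
Summing \eqref{energy}, first for the run and then for its difference with a shifted run, gives
\begin{equation}\label{sums}
\sum_{k\ge1}\big(\|g^k\|^2+\tau\|d^k\|^2+2\mu^{k*}\big)\le R^2,\qquad\sum_{k\ge1}\mu^{k,k+h}\le2R^2\quad(h\ge0).
\end{equation}
With $j'=l'=*$ in \eqref{four}, it follows that
\begin{equation}\label{cross}
\sum_{k>|h|}|\ip{y_i^{k+h}}{u_i^k}|\le3R^2\qquad\text{for every integer }h\text{ and }i=0,1,2.
\end{equation}
Finally, every sequence $a$ satisfies
\begin{equation}\label{mean}
\|a^k\|\le\tfrac16\|a^k+\dots+a^{k+5}\|+\sum_{j=0}^4\|\Delta a^{k+j}\|.
\end{equation}

\subsection{Analysis for the corrected iterates}

At $\nu=1$ the one-step displacement $\alpha_k$ need not tend to zero. The six-step displacement does.

\begin{lemma}\label{period}
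We have $\sum_k\varepsilon_k^2\lesssim R^2$, and hence $\varepsilon_k\lesssim Rk^{-1/2}$.
\end{lemma}
\begin{proof}
Fix $n$, and write $[a,a']=\sum_{k=20}^n\ip{a^k}{a'^k}$ and $|a|^2=[a,a]$. Let $\approx$ denote equality up to $O(R^2)$, uniformly in $n$. A \emph{filter} is a real Laurent polynomial in $S$ with bounded degree and coefficients. We use three facts.
\begin{itemize}
\item[(i)] $[Sa,a']\approx[a,S^{-1}a']$ for sequences that are $O(R)$.
\item[(ii)] $[\phi y_i,\Delta u_i]\approx0$ for every filter $\phi$, by \eqref{cross}.
\item[(iii)] $\tau[a,a']\approx0$ if $a$ and $a'$ are sums of filtered versions of $d_1,d_2,g$, by \eqref{sums}. By \eqref{chain} and \eqref{res}, both $y_1-S^{-1}y_0$ and $Sy_2-y_1$ are such sums.
\end{itemize}
By (ii),
\begin{equation}\label{twist}
[S^{-1-\sigma}\phi y_0,\Delta u_0]+[\phi y_1,\Delta u_1]+[S\phi y_2,\Delta u_2]\approx0 .
\end{equation}
Insert \eqref{du}, and use (i), \eqref{chain} and $\nu=1-\tau$. The result is
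\[
[S^{-1}q\phi d_1,d_1]+[\phi d_2,d_2]\approx[S^{-1-\sigma}\phi y_0,\Delta g]+\tau[\phi(y_1-S^{-1}y_0),d_1]+\tau[\phi(Sy_2-y_1),d_2].
\]
By (iii), we may drop the last two terms and replace $q$ by $1+\sigma S^{-1}$. By (i) and \eqref{res}, the first term on the right is $\approx[S^{-2-\sigma}\phi(r+\Delta g),g]$. Since $|g|\le R$, we get
\begin{equation}\label{filtered}
[S^{-1}(1+\sigma S^{-1})\phi d_1,d_1]+[\phi d_2,d_2]\lesssim R\,|\phi r|+R^2 .
\end{equation}
Now choose
\[
\text{DP: }\ \phi(z)=\psi(z)=1+z;\qquad\text{PD: }\ \psi(z)=(1+z)(1+z+z^2),\quad\phi(z)=(1+2z^{-1})\psi(z).
\]
On the unit circle,
\begin{equation}\label{symbol}
\re\big(z^{-1}(1+\sigma z^{-1})\phi(z)\big)=\tfrac{1+\sigma}2|\psi(z)|^2,\qquad\re\phi(z)=\tfrac12|\psi(z)|^2 .
\end{equation}
This is immediate for DP. For PD, put $\kappa=1+2\re z$. Then $\psi=z(1+z)\kappa$, and \eqref{symbol} follows from $\re(1+2z^{-1})=\kappa$ and $\re((1+z)(2+z))=\frac12\kappa|1+z|^2$.

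By (i), the quadratic form of a filter depends, up to $O(R^2)$, only on the real part of the filter on the unit circle. Thus $X^2:=|\psi d_1|^2+|\psi d_2|^2\lesssim R\,|\phi r|+R^2$. As $\psi$ divides $\phi$, \eqref{res} gives $|\phi r|\lesssim X+R$. Hence $X\lesssim R$. Finally, $\psi$ divides $1+z+\dots+z^5$, so \eqref{equiv} yields $\sum_{k\le n}\varepsilon_k^2\lesssim R^2$. The second assertion follows by monotonicity.
\end{proof}

\begin{lemma}\label{decay}
For $k\ge1$ we have $\alpha_k\lesssim R\,(e^{-c\tau k}+k^{-1/2})$.
\end{lemma}
\begin{proof}
Apply Lemma \ref{contr} to the run and its shift by one, over six steps. Together with \eqref{mean} and \eqref{equiv}, this gives
\[
\alpha_j^2-\alpha_{j+6}^2\ge\tau\sum_{l=0}^5\|\Delta\zeta^{j+l}\|^2\ge\tau\,(c\alpha_j^2-C\varepsilon_j^2).
\]
Iterating from $j=\lceil k/2\rceil$, we obtain $\alpha_k^2\lesssim R^2e^{-c\tau k}+\varepsilon_{\lceil k/2\rceil}^2$. Lemma \ref{period} completes the proof.
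\end{proof}

\subsection{Analysis for the predictors}

For $k\ge3$, let $I_k=\{k-1,\dots,k+2\}$ and
\[
\Gamma_k=\sum_{j,l\in I_k}\mu^{jl}+\sum_{l\in I_k}\big(\|g^l\|^2+\tau\|d^l\|^2\big).
\]

\begin{lemma}\label{gamma}
We have $\sum_k\Gamma_k\lesssim R^2$ and $\Gamma_k\lesssim\alpha_{k-2}\,\varepsilon_{k-2}$.
\end{lemma}
\begin{proof}
The first bound follows from \eqref{sums}. Let $l\ge k-1$ and $1\le h\le3$. Factoring the difference of squares gives
\[
\|\xi^{l-1+h}-\xi^{l-1}\|_H^2-\|\xi^{l+5+h}-\xi^{l+5}\|_H^2\le(2h\alpha_{k-2})(2\varepsilon_{k-2}).
\]
By Lemma \ref{contr}, the left side is at least $2\mu^{l,l+h}$. For $h=1$ it is also at least $\|\Delta g^l\|^2+\tau\|\Delta d^l\|^2$. Hence \eqref{mean} and \eqref{equiv} give $\|g^l\|^2+\tau\|d^l\|^2\lesssim\varepsilon_{k-2}^2+\alpha_{k-2}\varepsilon_{k-2}\lesssim\alpha_{k-2}\varepsilon_{k-2}$.
\end{proof}

The next lemma rests on the fact that the residual is almost orthogonal to each term of its own expansion \eqref{res}.

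\begin{lemma}\label{local}
For $k\ge3$ we have $\|r^k\|^2\lesssim\Gamma_k+\alpha_{k-2}\sqrt{\Gamma_k}$.
\end{lemma}
\begin{proof}
Denote the right side by $Z$. For $l\in I_k$, the vectors $g^l$, $d^l$ and $r^k$ are $O(\alpha_{k-2})$, while $g^l$ and $\tau d^l$ are $O(\sqrt{\Gamma_k})$. Thus $\ip{r^k}{g^k}=O(Z)$. By \eqref{du}, \eqref{res} and \eqref{four},
\begin{align*}
\ip{r^k}{d_2^k}&=\ip{\Delta y_2^{k-1}}{\Delta u_2^{k-1}}+\tau\ip{r^k}{d_2^{k-1}}=O(Z),\\
\nu\ip{r^k}{d_1^j}&=-\ip{\Delta y_0^k+\Delta g^k}{\Delta u_0^{j+\sigma}-\Delta g^{j+\sigma}}=O(Z)\qquad(j=k-1,k).
\end{align*}
Since $r^k=g^k-d_1^k-\sigma\nu d_1^{k-1}-d_2^k$, the assertion follows.
\end{proof}

\subsection{Convergence}

Fix one of the two algorithms and $\nu$. Let $E_{\rm last}(N)$, $E_{\rm best}(N)$ and $E_{\rm mean}(N)$ be the suprema of
\[
\err(\tilde x^N),\qquad\min_{0\le k\le N}\err(\tilde x^k),\qquad\err\big(\tfrac16(\tilde x^N+\dots+\tilde x^{N+5})\big),
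\]
respectively. They are taken over all two-block problems with inequality constraints, of any dimension, and over all saddle points and initial points.

\begin{theorem}\label{upper}
For both algorithms, all $\nu\in[\frac12,1]$ and all $N\ge10$,
\begin{gather*}
E_{\rm last}(N)\lesssim N^{-1/8}e^{-c(1-\nu)N}+N^{-1/2},\qquad E_{\rm best}(N)\lesssim N^{-1/4}e^{-c(1-\nu)N}+N^{-1/2},\\
E_{\rm mean}(N)\lesssim N^{-1/2}.
\end{gather*}
\end{theorem}
\begin{proof}
Since $P_\Lambda(-s^k)=0$, the violation of $\tilde x^k$ is $\|P_\Lambda(-s^k-r^k)\|\le\|r^k\|$. By \eqref{vi}, $0\le\varphi_i^k\le\ip{y_i^k}{u_i^k}$. Sum this over $i$, and sum \eqref{energy} over the six steps starting at $k-1$, to get
\begin{equation}\label{obj}
0\le\theta(\tilde x^k)-\theta(x^*)-\ip{\lambda^*}{r^k}\le\mu^{k*}\le R\,\varepsilon_{k-1}.
\end{equation}
Thus $\err(\tilde x^k)\lesssim\|r^k\|/R+k^{-1/2}$.

Lemmas \ref{gamma} and \ref{local} give $\|r^N\|\lesssim\alpha_{N-2}^{3/4}\,\varepsilon_{N-2}^{1/4}$. With Lemmas \ref{period} and \ref{decay}, this is the first bound. For the second, choose $k\in[N/2,N]$ with $\Gamma_k\lesssim R^2/N$ and apply Lemmas \ref{local} and \ref{decay}.

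Let $\bar x$ and $\bar r$ be the means of $\tilde x^k$ and $r^k$ over $N\le k\le N+5$. By \eqref{res} and \eqref{equiv}, $\|\bar r\|\lesssim\varepsilon_{N-1}$, and $\|\bar r\|$ bounds the violation of $\bar x$. The saddle point inequality, convexity and \eqref{obj} give $0\le\theta(\bar x)-\theta(x^*)-\ip{\lambda^*}{\bar r}\le R\,\varepsilon_{N-1}$. This proves the third bound.
\end{proof}

\begin{theorem}\label{mult}
For both algorithms and all $\nu\in[\frac12,1]$, the six subsequences $\{\xi^{6k+j}\}_k$ converge, and $\tilde\lambda^k$ converges to an optimal multiplier.
\end{theorem}
\begin{proof}
Choose a convergent subsequence $\xi^{6k_l}\to\xi^\infty$. By Lemma \ref{period}, also $\xi^{6k_l+6}\to\xi^\infty$. Letting $l\to\infty$ in $\|\xi^{6k+6}-\xi^{6k_l+6}\|_H\le\|\xi^{6k}-\xi^{6k_l}\|_H$ shows that $\|\xi^{6k}-\xi^\infty\|_H$ is nonincreasing, so it tends to zero. By Lemma \ref{contr}, each $\{\xi^{6k+j}\}_k$ is then a Cauchy sequence, and so is each $\{y_i^{6k+j}\}_k$.

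Since $\Delta y_0=-r-\Delta g\to0$, the whole sequence $\tilde\lambda^k$ has a limit $\lambda^\infty\in\Lambda$. By \eqref{chain} and \eqref{equiv}, the means of six consecutive $y_i^k$ tend to $\lambda^\infty-\lambda^*$ for every $i$. For $i\ge1$ and $x_i\in\X_i$, the optimality of $\tilde x_i^k$ gives
\[
\theta_i(x_i)-\theta_i(x_i^*)-\ip{\lambda^*+y_i^k}{A_i(x_i-x_i^*)}\ge\varphi_i^k-\ip{y_i^k}{u_i^k}\ge-\mu^{k*}.
\]
Also $0\le\ip{\tilde\lambda^{k-\sigma}}{s^*}\le\mu^{k*}$. Averaging over six indices and passing to the limit shows that $(x^*,\lambda^\infty)$ is a saddle point.
\end{proof}

\section{Tightness of the convergence rates}\label{s4}

We first describe a family of linear programs on which the algorithms act linearly. We then specify two small members of this family and combine them.

\subsection{Prototypical test problem}\label{proto}

Identify $\CC^n$ with $\RR^{2n}$, so that $\ip{a}{a'}=\re(a^*a')$. Let $V_0,\dots,V_p$ be complex subspaces with orthogonal projectors $P_i$. Let the rows of $U$ and $U'$ be real orthonormal bases of $V_0$ and $V_0^\perp$. For a constant $K>0$, consider \eqref{model} with inequality constraints and
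\[
\theta_i=0,\qquad\X_i=V_i^\perp,\qquad A_i=W:=\begin{pmatrix}U/\sqrt2\\-U/\sqrt2\\U'\end{pmatrix},\qquad b=\begin{pmatrix}0\\0\\-K\mathbf1\end{pmatrix}.
\]
The map $W$ is an isometry. A saddle point is $x^*=0$, $\lambda^*=(K\mathbf1,K\mathbf1,0)$, and
\[
P_\Lambda(\lambda^*-s^*+Ww)=\lambda^*+WP_0w\qquad\text{for }\|w\|\le K.
\]
We take the components of $\xi^0-\xi^*$ in the range of $W$, and suppress $W$ from the notation. As long as the last formula applies, the centered iteration is the linear map $T_\nu$ determined by
\begin{equation}\label{lin}
y_i^k\in V_i,\qquad u_i^k\perp V_i\qquad(0\le i\le p).
\end{equation}
Every bounded trajectory of $T_\nu$ is therefore a run of the algorithm once $K$ is large, and $R$ does not depend on $K$. The violation of $\tilde x^k$ is then $\|P_0r^k\|/\sqrt2$.

\begin{lemma}\label{mode}
Let $z\in\CC\setminus\{0,1\}$ and $q=1+\sigma\nu/z$. Suppose that $Y_i\in V_i$ and $D_1,\dots,D_p$ satisfy $Y_1=Y_0+qD_1$, $Y_i=Y_{i-1}+D_i$ for $i\ge2$, and, with $D_{p+1}=0$,
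\begin{equation}\label{modeeq}
(z-1)(z^{-1}Y_p-Y_0)+\nu z^{-\sigma}D_1\perp V_0,\qquad\nu D_{i+1}-(z-\tau)D_i\perp V_i\quad(i\ge1).
\end{equation}
Then $T_\nu$ has a trajectory with
\[
y_i^k=z^kY_i,\qquad v_i^k=\nu z^k\,\frac{D_i-D_{i+1}}{1-z},\qquad r^k=z^{k-1}(1-z)Y_p .
\]
\end{lemma}
\begin{proof}
Put $d_i^k=z^kD_i$. Let $\lambda^k-\lambda^*$ be $y_p^{k-1}$ for DP and $y_1^k-d_1^k$ for PD. Then the correction step holds. Define $u_i$ by \eqref{uu}. By \eqref{du}, the vectors in \eqref{modeeq} are $(z-1)u_i^0$. Hence \eqref{lin} holds, and these are the optimality conditions of the prediction step.
\end{proof}

\subsection{Specification of the test problem}\label{spec}

Let $p=n=2$ and $e_1=(1,0)$.

\medskip\noindent{\bf The problem $\mathcal C_\vartheta$.} For $0<\vartheta\le1$, take $V_0=\CC^2$, $V_1=\CC e_1$ and $V_2=\CC(\cos\vartheta,\sin\vartheta)$. Let $\nu=1$, $Y_1=e_1$ and $Y_2=P_2e_1$. Since $(z-1)q+z^{-\sigma}=z$, the conditions \eqref{modeeq} become
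\[
zD_1=(1-z)(z^{-1}Y_2-Y_1),\qquad z^2-2z\cos^2\vartheta+\cos^2\vartheta=0 .
\]
We take $z=e^{\mathrm i\vartheta}\cos\vartheta$. Then $|1-z|=\|D_2\|=\sin\vartheta$, so the resulting trajectory has $R\lesssim1$.

\medskip\noindent{\bf The problem $\mathcal L_\delta$.} Let $\omega=-1$ for DP and $\omega=e^{2\pi\mathrm i/3}$ for PD. For small $\delta\ge0$, take $V_i=\CC e_i$, where
\[
e_0=\big(\delta,\sqrt{1-\delta^2}\big),\qquad e_2=\big(\delta,\omega\sqrt{1-\delta^2}\big).
\]
For later use, we relax $u_1\perp V_1$ to $e_1^*u_1=f$, and write $y_1=ae_1$. Replace $S$ by $z$ in \eqref{chain} and \eqref{du}. The conditions $u_2\perp V_2$ and $u_0\perp V_0$ give
\begin{equation}\label{elim}
y_2=\delta a\,e_2,\qquad y_0=t\delta a\,e_0,\qquad t=\frac{(1-z^{-1})(\omega+(1-\omega)\delta^2)+\chi}{z-1+\chi},\qquad\chi=\frac{\nu z^{-\sigma}}q .
\end{equation}
The equation for $\Delta u_1$ then reads
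\begin{equation}\label{char}
F(z)\,a=(1-z)f,\qquad F(z)=\nu(1-\delta^2)+\frac{(z-\tau)(1-t\delta^2)}q .
\end{equation}
At $z=\omega$ and $\nu=1$, both algorithms have $q=\chi=-\omega$. Hence all denominators are nonzero, and
\[
t=1-|1-\omega|^2\delta^2,\qquad F(\omega)=-|1-\omega|^2\delta^4 .
\]
If also $\delta=0$, then $F'(\omega)$ equals $1$ for DP and $1-\bar\omega$ for PD. By the implicit function theorem, for small $\delta$ and $|\tau|$ the function $F$ has a root $z_\delta$, continuous in $(\delta,\nu)$, with
\begin{equation}\label{root}
z_\delta=\omega+O(\delta^4+|\tau|).
\end{equation}
With $f=0$, Lemma \ref{mode} gives a trajectory with
\begin{equation}\label{leak}
y_1^k=z_\delta^k\,e_1,\qquad R\lesssim1,\qquad\|P_0r^k\|=\Theta(\delta\,|z_\delta|^k).
\end{equation}

\begin{remark}
For $\delta=0$ and $\nu=1$ we have $z_\delta=\omega$. The iterates $\xi^k$ then have period two for DP and period three for PD, while the residual is zero. Thus Theorem \ref{mult} cannot be improved to convergence of $\{\xi^k\}$.
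\end{remark}

\subsection{Lower bounds}

\begin{theorem}\label{lower}
There are absolute constants $c>0$ and $N_0\ge10$ such that, for both algorithms, all $N\ge N_0$ and all $\nu\in[1-c/N,1]$,
\[
E_{\rm best}(N)\ge cN^{-1/4},\qquad E_{\rm last}(N)\ge cN^{-1/8}.
\]
For $\nu=1$ also $E_{\rm mean}(N)\ge cN^{-1/2}$. These bounds hold for the constraint violation alone, on linear programs.
\end{theorem}
\begin{proof}
For $E_{\rm mean}$, use $\mathcal C_\vartheta$ with $\vartheta=N^{-1/2}$. The mean residual has norm $\frac16|z|^{N-1}|1-z^6|\cos\vartheta\gtrsim N^{-1/2}$. For $E_{\rm best}$, use $\mathcal L_\delta$ with $\delta^4=c/N$. By \eqref{root}, $|z_\delta|^k\ge\frac12$ for $k\le N$, and \eqref{leak} gives the bound.

For $E_{\rm last}$, we store an oscillation in $\mathcal L_0$ and transfer part of it to $\mathcal L_\delta$ during the last $O(\sqrt N)$ iterations. Copies of $\mathcal C_\vartheta$ act as a clock that starts the transfer.

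\medskip\noindent{\it Step 1: the problem.} Let
\[
J=\lfloor\sqrt N/4\rfloor,\qquad L=N/J,\qquad\vartheta_j=j/N,\qquad\eta=\delta^4=c_1/L,
\]
where $c_1$ is a small absolute constant. Form the orthogonal sum of $\mathcal C_{\vartheta_1},\dots,\mathcal C_{\vartheta_J},\mathcal L_0,\mathcal L_\delta$, and let
\[
\ell=(J^{-1/2}e_1,\dots,J^{-1/2}e_1,e_1,e_1)\in V_1,\qquad\|\ell\|^2=3 .
\]
Change the first block to
\[
\X_1=\{w+f\ell\mid w\perp V_1,\ 0\le f\le\eta\},\qquad\theta_1(x_1)=\tfrac12\ip{\ell}{x_1}.
\]
On $\X_1$ we have $\theta_1=\frac32f$, so the saddle point is unchanged. For $i=1$, the conditions \eqref{lin} are replaced by $y_1^k\in V_1$, $u_1^k-f^k\ell\perp V_1$, $f^k\in[0,\eta]$, and
\begin{equation}\label{switch}
f^k=0\ \text{ if }\ip{\ell}{y_1^k}<\tfrac32,\qquad f^k=\eta\ \text{ if }\ip{\ell}{y_1^k}>\tfrac32 .
\end{equation}

By Section \ref{spec}, the map $T_1$ of the unchanged problem has a trajectory with $R\lesssim1$ whose vector $y_1^k$ has the components
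\[
J^{-1/2}\cos^k(\vartheta_j)\,e^{\mathrm i(k-N)\vartheta_j}e_1\quad(1\le j\le J),\qquad\omega^{k-N}e_1,\qquad0 .
\]
We call it the reference trajectory, and start the algorithm at its initial point. By Lemma \ref{contr}, all centered vectors stay $O(1)$, so a fixed large $K$ suffices.

\medskip\noindent{\it Step 2: the values of $f^k$.} For $0\le k\le N$ and $h=N-k$, the reference value of $\ip{\ell}{y_1^k}$ is
\[
\rho_k=\frac1J\sum_{j=1}^J\cos^k(\vartheta_j)\cos(h\vartheta_j)+\re\omega^h .
\]
Here $\cos^k\vartheta_j\ge1-N\vartheta_J^2/2\ge31/32$. For $h\ge1$, summing a geometric series gives $|J^{-1}\sum_j\cos(h\vartheta_j)|\le1/(J\sin\frac h{2N})\le\pi L/h$. Therefore
\begin{equation}\label{cases}
\begin{aligned}
\rho_k&\le\tfrac12&&\text{if }\omega^h\ne1,\\
\rho_k&\le1+\tfrac\pi{12}+\tfrac1{32}<1.3&&\text{if }h\ge12L,\\
\rho_k&\ge1+\tfrac{31}{32}\cdot\tfrac78>1.8&&\text{if }\omega^h=1\text{ and }h\le L/2 .
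\end{aligned}
\end{equation}
In the actual run, $y_1^k=P_1(\hat\lambda^k-\lambda^*+v_1^k)-f^k\ell$. Consequently
\[
\xi^{k+1}-\xi^*=T_1(\xi^k-\xi^*)+O(\tau+f^k).
\]
The powers of $T_1$ are uniformly bounded by Lemma \ref{contr}, and hence
\[
|\ip{\ell}{y_1^k}-\rho_k|\le C\Big(\tau N+\eta+\sum_{j<k}f^j\Big).
\]
We claim that the right side is below $0.1$ for all $k\le N$. If this holds before $k$, then \eqref{switch} and \eqref{cases} show that at most $12L+1$ of the earlier $f^j$ are nonzero. The right side is then $O(c+c_1)$, which closes the induction when $c$ and $c_1$ are small. Thus, for $0\le h\le N$,
\begin{equation}\label{kicks}
f^{N-h}=0\ \text{ unless }\omega^h=1\text{ and }h<12L,\qquad f^{N-h}=\eta\ \text{ if }\omega^h=1\text{ and }h\le L/2 .
\end{equation}

\medskip\noindent{\it Step 3: the response of $\mathcal L_\delta$.} For large $N$, the components in $\mathcal L_\delta$ vanish during the first iterations, and we extend them by zero to $k<0$. Then \eqref{elim} and \eqref{char} hold for the formal Laurent series $\sum_ka^kz^{-k}$ and $\sum_kf^kz^{-k}$, on which $S$ acts as multiplication by $z$. Clearing denominators in \eqref{char} gives
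\[
\mathcal P(S)a=\mathcal Q(S)f,\qquad\mathcal P(z_\delta)=0,\qquad|\mathcal Q(z_\delta)|\gtrsim1,
\]
where $\mathcal P$ and $\mathcal Q$ are polynomials with bounded degrees and coefficients. Write $\mathcal P=(z-z_\delta)\mathcal P_1$ and $\mathcal Q=\mathcal Q(z_\delta)+(z-z_\delta)\mathcal Q_1$. The sequence $w=\mathcal P_1(S)a-\mathcal Q_1(S)f$ satisfies $w^{k+1}=z_\delta w^k+\mathcal Q(z_\delta)f^k$, so
\[
w^{N+1}=\mathcal Q(z_\delta)\sum_{h\ge0}z_\delta^h\,f^{N-h}.
\]
For small $c$ and $c_1$, \eqref{root} gives $\re z_\delta^h\ge\frac12$ whenever $\omega^h=1$ and $h<12L$. By \eqref{kicks}, $|w^{N+1}|\gtrsim\eta L=c_1$. Moreover,
\[
(\mathcal P_1(S)\Delta a)^{N+1}=(z_\delta-1)w^{N+1}+O(\eta),\qquad\eta=O(N^{-1/2}).
\]
For large $N$, it follows that $|a^k-a^{k-1}|\gtrsim1$ for some $k>N$. By \eqref{res} and \eqref{elim}, the last component of $r^k$ is $\delta(a^{k-1}-a^k)e_2$. Since $|e_0^*e_2|$ is close to $1$,
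\[
\|P_0r^k\|\gtrsim\delta=\Theta(N^{-1/8}).
\]
Finally, take $\xi^{k-N}$ as the initial point. This makes $\tilde x^k$ the $N$-th predictor and does not increase $R$.
\end{proof}

\begin{remark}
Theorems \ref{upper} and \ref{lower} also give a sharp result within the range of step sizes allowed in \cite{HXY}:
\[
\sup_{N\ge N_0}\sqrt N\,E_{\rm last}(N)=\Theta\big((1-\nu)^{-3/8}\big)\qquad\text{as }\nu\uparrow1 .
\]
Indeed, $N^{3/8}e^{-c\tau N}\lesssim\tau^{-3/8}$, and the lower bound applies with $N=\lfloor c/\tau\rfloor$.
\end{remark}

\section{Divergence for more blocks or larger step sizes}\label{s5}

We now show that Theorem \ref{upper} extends neither to a third block nor beyond $\nu=1$.

\begin{theorem}\label{fail}
Suppose that $p\ge3$ and $\nu=1$, or that $p\ge2$ and $1<\nu<1+c$. Then, for each algorithm, there is a feasible system of linear inequalities with a bounded run along which the violation of $\tilde x^k$ is a positive constant.
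\end{theorem}
\begin{proof}
By Remark \ref{pad}, it suffices to treat the smallest $p$ in each case. First let $p=3$ and $\nu=1$. For $|z|=1$, $\gamma>0$ and $\rho\in\CC$, take $V_i=\CC Y_i$ with
\[
Y_0=(\gamma,0),\quad Y_1=(\gamma,q),\quad Y_2=(z\gamma,\rho),\quad Y_3=(z\gamma,0),\qquad D_1=(0,1).
\]
The conditions \eqref{modeeq} hold for $i=0,3$. For $i=1,2$ they read
\[
(z-1)\gamma^2=\bar q\,(q+z-\rho)=\bar\rho\,\big(zq-(1+z)\rho\big).
\]
For DP, take $z=-1$, $\gamma=1$ and $\rho=2$; all three expressions equal $-2$. For PD, take
\[
z=\frac{-1+\mathrm i\sqrt{15}}4,\qquad\gamma^2=\sqrt{3/20},\qquad\rho=\frac{1-\mathrm i}2 .
\]
Then $\bar q=zq=1+z$, $q+z=\frac12$ and $(z-1)/(z+1)=\mathrm i\sqrt{5/3}$, so all three expressions equal $\mathrm i(1+z)/2$. In both cases, Lemma \ref{mode} gives a bounded run with $\|P_0r^k\|=|1-z|\gamma$.

Now let $p=2$. We use $\mathcal L_\delta$ and a continuity argument of the kind used in \cite[Theorem 3.2]{XW}. At $\nu=1$, the values of $F(\omega)$ and $F'(\omega)$ in Section \ref{spec} show that $z_\delta/\omega$ equals $1-4\delta^4+O(\delta^6)$ for DP and $1-(1-\bar\omega)\delta^4+O(\delta^6)$ for PD. Hence there is a small $\delta_0>0$ with $|z_{\delta_0}|<1$ for all $\nu$ close to $1$. At $\delta=0$, the equation $F=0$ is $z=1-2\nu$ for DP and $z^2+(2\nu-1)z+\nu^2=0$ for PD. Thus $|z_0|>1$ for $\nu>1$. Some $\delta\in(0,\delta_0)$ therefore has $|z_\delta|=1$, and \eqref{leak} gives the run.
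\end{proof}

\section{Panorama}\label{s6}

In our analysis the projection onto $\Lambda$ acts as one more block. For equality constraints, its place can be taken by a block of the problem. Consider three blocks, now numbered $0,1,2$, with the constraint $A_0x_0+A_1x_1+A_2x_2=b$. Let $\Pi$ be an orthogonal projector whose range contains $v_1^0$ and the range of $A_1$. Given $(v_1^k,v_2^k,\lambda^k)$, compute $\tilde x^k$ by a Gauss--Seidel sweep of the augmented Lagrangian, with $v_i^k$ in place of $A_ix_i^k$, and set
\begin{equation}\label{gbs}
v_1^{k+1}=A_1\tilde x_1^k+\Pi(v_2^k-A_2\tilde x_2^k),\quad v_2^{k+1}=A_2\tilde x_2^k,\quad\lambda^{k+1}=\lambda^k-\Big(\sum_{i=0}^2A_i\tilde x_i^k-b\Big).
\end{equation}
For $\Pi=I$, this is DP or PD with $\nu=1$, by Remark \ref{admm}. For $\Pi=A_1(A_1^TA_1)^{-1}A_1^T$, it is the ADMM with Gaussian back substitution \cite{HTY} with unit step size. We measure $R$ by $\|\xi\|_H^2=\|v_1+\Pi v_2\|^2+\|v_2\|^2+\|\lambda\|^2$.

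\begin{theorem}
On three-block problems with equality constraints, the scheme \eqref{gbs} has
\[
E_{\rm last}(N)=\Theta(N^{-1/8}),\qquad E_{\rm best}(N)=\Theta(N^{-1/4}),\qquad E_{\rm mean}(N)=\Theta(N^{-1/2}).
\]
With four or more blocks and unit step size, the violation can be a positive constant for the algorithms of both \cite{HXY} and \cite{HTY}.
\end{theorem}
\begin{proof}
Put $\sigma=0$ and $\hat\lambda^k=\tilde\lambda^k=\lambda^k-(A_0\tilde x_0^k+v_1^k+v_2^k-b)$. Define $u_0$ and $\varphi_0$ as for the other blocks, so that $r=\sum_iA_i\tilde x_i-b$. Lemma \ref{VI} and the relations \eqref{chain}, \eqref{uu}, \eqref{res} and \eqref{equiv} are unchanged. So is Lemma \ref{contr}, because $\Delta(v_1+\Pi v_2)=-d_1$ and $\Pi d_1=d_1$. With $\hat d=(I-\Pi)d_2$, the only change in \eqref{du} is that $\Delta u_0$ gains the term $\hat d$ and $\Delta u_1$ loses it. This affects two proofs.

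In Lemma \ref{period}, the expansion of \eqref{twist} gains the term $[\phi(S^{-1}y_0-y_1),\hat d]$. Since $(I-\Pi)(S^{-1}y_0-y_1)=(I-\Pi)g-S^{-1}\hat d$ and $\phi=\psi=1+S$, this term equals
\[
[\phi g,\hat d]-[S^{-1}\phi\hat d,\hat d]\approx[g,S^{-1}\psi\hat d]-\tfrac12|\psi\hat d|^2\le C(RX+R^2).
\]
It is added to the right side of \eqref{filtered}, so $X\lesssim R$ still follows.

In Lemma \ref{local}, the estimate for $\ip{r^k}{d_1^k}$ becomes $\ip{r^k}{d_1^k+\hat d^k}=O(Z)$. Hence $\|r^k\|^2=O(Z)+\ip{r^k}{\hat d^k}$. The last term equals $\ip{g^k}{\hat d^k}-\|\hat d^k\|^2\le\|g^k\|^2\le Z$. The upper bounds now follow as in Theorem \ref{upper}.

For the lower bounds and the counterexample, use the subspaces constructed for DP, with $A_i=I$, $b=0$ and $\X_0=V_0^\perp$. The other blocks are as before. For these matrices, the corrections of \cite{HXY} and \cite{HTY} both read $\sum_{j\ge i}\Delta v_j=-d_i$. The centered iteration is the one in Sections \ref{s4} and \ref{s5}, and the violation is $\|r^k\|\ge\|P_0r^k\|$.
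\end{proof}

\section{Conclusions}\label{s7}

With a unit correction step, the algorithms of \cite{HXY} contain the classical ADMM. Their predictors solve all problems with inequality constraints exactly up to two blocks, and all problems with equality constraints exactly up to three. In these borderline cases the last predictor converges at the tight rate $N^{-1/8}$ and the best one at the tight rate $N^{-1/4}$. Reporting the mean of six consecutive predictors restores the rate $N^{-1/2}$ of the ADMM, uniformly in $\nu\in[\frac12,1]$.

The examples for the best and the averaged predictors have a fixed size, while the example for the last predictor has $O(\sqrt N)$ variables and constraints. When the problem size is bounded by a sufficiently large constant, our results place the last-iterate exponent between $1/8$ and $1/4$ but do not determine it.

{\small
\begin{thebibliography}{99}
\bibitem{BBNPW} Bauschke, H.H., Bello Cruz, J.Y., Nghia, T.T.A., Phan, H.M., Wang, X.: The rate of linear convergence of the Douglas--Rachford algorithm for subspaces is the cosine of the Friedrichs angle. J. Approx. Theory \textbf{185}, 63--79 (2014)
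\bibitem{Cai} Cai, Y., Farina, G., Grand-Cl\'ement, J., Kroer, C., Lee, C.-W., Luo, H., Zheng, W.: On separation between best-iterate, random-iterate, and last-iterate convergence of learning in games. arXiv:2503.02825 (2025)
\bibitem{CHYY} Chen, C.H., He, B.S., Ye, Y.Y., Yuan, X.M.: The direct extension of ADMM for multi-block convex minimization problems is not necessarily convergent. Math. Program. \textbf{155}, 57--79 (2016)
\bibitem{DY} Davis, D., Yin, W.: Convergence rate analysis of several splitting schemes. In: Splitting Methods in Communication, Imaging, Science, and Engineering, pp. 115--163. Springer (2016)
\bibitem{GM} Glowinski, R., Marrocco, A.: Sur l'approximation, par \'el\'ements finis d'ordre un, et la r\'esolution, par p\'enalisation-dualit\'e, d'une classe de probl\`emes de Dirichlet non lin\'eaires. RAIRO Anal. Num\'er. \textbf{9}(R2), 41--76 (1975)
\bibitem{GPDO} Golowich, N., Pattathil, S., Daskalakis, C., Ozdaglar, A.: Last iterate is slower than averaged iterate in smooth convex-concave saddle point problems. arXiv:2002.00057 (2020)
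\bibitem{HTY} He, B.S., Tao, M., Yuan, X.M.: Alternating direction method with Gaussian back substitution for separable convex programming. SIAM J. Optim. \textbf{22}, 313--340 (2012)
\bibitem{HXY} He, B.S., Xu, S.J., Yuan, X.M.: Extensions of ADMM for separable convex optimization problems with linear equality or inequality constraints. arXiv:2107.01897 (2021)
\bibitem{HY12} He, B.S., Yuan, X.M.: On the $O(1/n)$ convergence rate of the Douglas--Rachford alternating direction method. SIAM J. Numer. Anal. \textbf{50}, 700--709 (2012)
\bibitem{HY15} He, B.S., Yuan, X.M.: On non-ergodic convergence rate of Douglas--Rachford alternating direction method of multipliers. Numer. Math. \textbf{130}, 567--577 (2015)
\bibitem{HY22} He, B.S., Yuan, X.M.: On construction of splitting contraction algorithms in a prediction-correction framework for separable convex optimization. arXiv:2204.11522 (2022)
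\bibitem{Iusem} Iusem, A.N.: On some properties of paramonotone operators. J. Convex Anal. \textbf{5}, 269--278 (1998)
\bibitem{LRP} Lessard, L., Recht, B., Packard, A.: Analysis and design of optimization algorithms via integral quadratic constraints. SIAM J. Optim. \textbf{26}, 57--95 (2016)
\bibitem{MT} Malitsky, Y., Tam, M.K.: Resolvent splitting for sums of monotone operators with minimal lifting. Math. Program. \textbf{201}, 231--262 (2023). Numbering as in arXiv:2108.02897
\bibitem{Ryu} Ryu, E.K.: Uniqueness of DRS as the 2 operator resolvent-splitting and impossibility of 3 operator resolvent-splitting. Math. Program. \textbf{182}, 233--273 (2020)
\bibitem{XW} Xu, K., Wang, X.: AI-assisted discovery and construction of a counterexample to the convergence of three-block ADMM with the identity matrix as its third constraint block. arXiv:2608.14396 (2026)
\bibitem{ZF} Zames, G., Falb, P.L.: Stability conditions for systems with monotone and slope-restricted nonlinearities. SIAM J. Control \textbf{6}, 89--108 (1968)
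\end{thebibliography}}

\end{document}
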